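\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\cA{\mathcal{A}}
\def\nn{\mathbb{N}}
\def\E{\mathbb{E}}
\def\L{\mathbb{L}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of the Stability of the Shannon--McMillan--Breiman
Theorem under Sublinear Parsings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\P$ be a shift--invariant probability measure on one--sided sequences
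over a finite alphabet, and cut the first $N$ letters of a sample into blocks,
in any data--dependent way that almost surely produces $o(N)$ blocks. Grondin
proved that the sum of the negative log--probabilities of the blocks, divided
by $N$, tends to the entropy rate function almost surely and in $\L^1(\P)$.
We give a short proof of this theorem from a geometric series, a greedy
parsing, and Birkhoff's ergodic theorem. The proof uses no martingales and no
conditional probabilities. It does not assume the Shannon--McMillan--Breiman
theorem, which comes out as the case of a single block.
\end{abstract}

\tableofcontents

\section{Introduction}

Fix a finite alphabet $\cA$, give $\Omega=\cA^{\nn}$ its product
$\sigma$--field, and let $\P$ be a probability measure on $\Omega$ that is
invariant under the left shift $T$. Ergodicity is not assumed. We write
$x_1^N$ for the word formed by the first $N$ letters of $x\in\Omega$, and
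$[u]$ for the set of sequences that begin with the word $u$.

\medskip

According to the Shannon--McMillan--Breiman (SMB)
theorem~\cite{McM53,Bre57}, the limit
\[
  h_\P(x)=\lim_{N\to\infty}-\frac1N\log\P([x_1^N])
\]
exists $\P$-a.s.\ and in $\L^1(\P)$. This \emph{entropy rate function} is
shift--invariant, and its mean is the entropy rate $h(\P)$. Now suppose that
$x_1^N$ is cut into consecutive non--empty blocks,
\begin{equation}\label{eq:parsing}
  x_1^N=w_1^{(N)}(x)\cdots w_{c_N(x)}^{(N)}(x),
\end{equation}
and that $\P([x_1^N])$ is replaced by the product of the probabilities of the
blocks. Such products occur in the analysis of Ziv--Merhav estimators, where
they have been handled through decoupling hypotheses on the
measure~\cite{BGPR23}. Grondin~\cite{Gro26} showed that the replacement leaves
the limit unchanged as soon as $c_N=o(N)$, with no hypothesis on $\P$ beyond
invariance.

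\medskip

This does not follow by applying the SMB theorem to each block. The cuts may
be chosen after the whole sample has been seen, so the blocks may start
exactly at the places where convergence is slow.

The proof in~\cite{Gro26}, the only earlier one we know of, therefore returns
to Breiman's martingale $\P([x_2^n])/\P([x_1^n])$. It uses the martingale
convergence theorem and a maximal inequality, truncates Breiman's
decomposition of $-\log\P([x_1^n])$, and bounds the resulting errors in three
further lemmas. An iterated limit and an application of the SMB theorem
complete the argument.

The proof given here rests on one elementary fact: \emph{cutting a word into
pieces cannot lower its total information by much}, where the information of
$u$ is $-\log\P([u])$. We use this fact twice. Applied to the
parsing~\eqref{eq:parsing}, it gives the lower bound. Applied inside each
block, to a greedy parsing into words of low information, it gives the upper
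bound. Apart from basic integration theory, the only result quoted is
Birkhoff's theorem.

\medskip

The ingredients have classical sources. Lemma~\ref{lem:cut} uses the fact that
a likelihood ratio has mean at most one, as do Barron's lower bound on code
lengths~\cite{Bar85} and the sandwich argument of Algoet and
Cover~\cite{AC88}. Its sum over concatenations is the one behind the
Kraft--McMillan inequality~\cite{McM56}. Derriennic~\cite{Der83} deduced the
SMB theorem from a related almost subadditivity property for a single cut. The
greedy parsing in Lemma~\ref{lem:greedy} is the device used by Katznelson and
Weiss~\cite{KW82} and by Steele~\cite{Ste89} to prove ergodic theorems.
Closest in method is the Ornstein--Weiss proof of the SMB theorem
(\cite{OW83}; see also~\cite{Shi96}), which combines a covering of this kind
with a count of words. Finally, errors of the form ``a Birkhoff sum plus a
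constant per block'' already appear in \cite[Lemmas~2.4 and~2.5]{Gro26}. What
we add is a direct way to obtain such errors: one integrable function controls
all parsings of all prefixes at once. The resulting bounds hold for every
length and every starting point, so they can be summed over arbitrary blocks.

\medskip

\noindent\textbf{Main result.}
\begin{theorem}[{\cite[Theorem~1.1]{Gro26}}]\label{thm:main}
Suppose that $\cA$ is finite, that $\P$ is shift--invariant, and that the
measurable parsings~\eqref{eq:parsing} satisfy
\begin{equation}\label{eq:sublinear}
  c_N/N\longrightarrow0,\qquad\P\text{-a.s.}
\end{equation}
Then
\[
  \frac1N\sum_{i=1}^{c_N}-\log\P\bigl([w_i^{(N)}]\bigr)\longrightarrow h_\P,
  \qquad\P\text{-a.s.\ and in }\L^1(\P),
\]
and $\E(h_\P)=h(\P)$.
\end{theorem}

Subtracting the same statement for the parsing with one block gives the
multiplicative form of the theorem.

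\begin{corollary}[{\cite[Corollary~1.2]{Gro26}}]
Under the hypotheses of Theorem~\ref{thm:main}, the functions $r_N$ defined
$\P$-a.s.\ by
$\P([x_1^N])=\mathrm e^{r_N(x)}\prod_{i=1}^{c_N(x)}\P([w_i^{(N)}(x)])$
satisfy $r_N/N\to0$, $\P$-a.s.\ and in $\L^1(\P)$.
\end{corollary}

\subsection{Preview}

Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main}.
Section~\ref{sec:ext} records two by--products, concerning perturbed blocks
and countable alphabets whose one--letter marginal has finite entropy. We do
not revisit the sharpness of~\eqref{eq:sublinear}, which is the subject of
\cite[Section~2.6]{Gro26}.

\section{Notation and Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Notation}

Words are finite and non--empty. The length of a word $u$ is $|u|$, and its
\emph{information} is
\[
  I(u):=-\log\P([u])\ge0,
\]
with the natural logarithm. The entropy of the $n$--th marginal is
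$H(\P_n):=\E\bigl(I(x_1^n)\bigr)\le n\log|\cA|$, and
$h(\P):=\lim_nH(\P_n)/n$. We work on the set of full measure
\[
  \supp\P:=\{x\in\Omega:\P([x_1^n])>0\text{ for all }n\}.
\]
Non--negative functions are allowed to take the value $+\infty$.

Since the SMB theorem is not assumed, we start from the lower limit
\[
  h_*(x):=\liminf_{n\to\infty}\frac1nI(x_1^n).
\]
By Fatou's lemma, $\E(h_*)\le\log|\cA|$. Invariance gives
$\P([x_2^{n+1}])\ge\P([x_1^{n+1}])$, so $T$ maps $\supp\P$ into itself and
\begin{equation}\label{eq:mono}
  h_*(T^kx)\le h_*(x),\qquad x\in\supp\P,\quad k\ge0.
\end{equation}

We write $S_nf:=\sum_{k=0}^{n-1}f\circ T^k$. \emph{Birkhoff's theorem}
\cite[Theorem~I.3.1]{Shi96} states that, for $f\in\L^1(\P)$, the averages
$S_nf/n$ converge $\P$-a.s.\ and in $\L^1(\P)$. We denote the limit by
$\widehat f$; it satisfies $\E(\widehat f\,)=\E(f)$.

\subsection{Parsings}

\begin{definition}
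A \emph{parsing} of a word $w$ is a list of words $(u_1,\dots,u_c)$, called
\emph{blocks}, whose concatenation $u_1\cdots u_c$ is $w$.
\end{definition}

In~\eqref{eq:parsing}, a parsing of $x_1^N$ is chosen for each $N$ as a
measurable function of the entire sequence $x$. The choices for different $N$
need not be related. The quantity to be studied is
\[
  V_N(x):=\sum_{i=1}^{c_N(x)}I\bigl(w_i^{(N)}(x)\bigr).
\]

\subsection{Two Auxiliary Lemmas}

Throughout this subsection, $\eps\in(0,1)$ is fixed.

\begin{lemma}[Cutting inequality]\label{lem:cut}
There are a constant $\lambda>0$ and a function $g\ge0$ with $\E(g)\le2\eps$
such that, for every $x\in\supp\P$, every $n\ge1$, and every parsing
$x_1^n=u_1\cdots u_c$,
\begin{equation}\label{eq:cut}
  I(x_1^n)\le\sum_{j=1}^c\bigl(I(u_j)+\lambda\bigr)+S_ng(x).
\end{equation}
\end{lemma}

\begin{proof}
Give each word the weight $q(u):=\frac\eps2\,\mathrm e^{-\eps|u|}\,\P([u])$.
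The probabilities of the words of a given length add up to one, so
$\sum_uq(u)=\frac\eps2(\mathrm e^\eps-1)^{-1}\le\frac12$. Define
\[
  G:=\sum_{c\ge1}\ \sum_{u_1,\dots,u_c}q(u_1)\cdots q(u_c)\,
  \frac{\mathbf 1_{[u_1\cdots u_c]}}{\P([u_1\cdots u_c])},
\]
omitting the terms whose denominator vanishes. Each fraction has mean one, so
$\E(G)\le\sum_{c\ge1}2^{-c}=1$.

If $x_1^n=u_1\cdots u_c$, then $G(x)\ge q(u_1)\cdots q(u_c)/\P([x_1^n])$.
Taking logarithms,
\[
  I(x_1^n)\le\sum_{j=1}^cI(u_j)+c\log\frac2\eps+\eps n+\log G(x).
\]
Now $\log G=\log(\eps G)+\log\frac1\eps\le\eps G+c\log\frac1\eps$, and
$G\le S_nG$. Hence \eqref{eq:cut} holds with $\lambda:=\log(2/\eps^2)$ and
$g:=\eps(1+G)$.
\end{proof}

\begin{lemma}[Upper bound for all lengths]\label{lem:greedy}
There are a constant $C>0$ and a function $f\ge0$ with $\E(f)\le4\eps$ such
that, for every $x\in\supp\P$ and every $n\ge1$,
\begin{equation}\label{eq:greedy}
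  I(x_1^n)\le n\,h_*(x)+C+S_nf(x).
\end{equation}
\end{lemma}

\begin{proof}
Take $\lambda$ and $g$ from Lemma~\ref{lem:cut}. By the definition of $h_*$,
\[
  \tau(y):=\min\bigl\{\ell\ge1:\ I(y_1^\ell)+\lambda\le\ell\,(h_*(y)+\eps)\bigr\}
\]
is finite for every $y\in\supp\P$. Put
$\kappa:=\lambda+\max\{I(a):a\in\cA,\ \P([a])>0\}$, and choose an integer
$M\ge1$ with $\kappa\,\P(\tau>M)\le\eps$.

Parse $x_1^n$ from left to right. When $k<n$ letters have been used, choose
the next block $u$ as follows.
\begin{itemize}
\item[(a)] If $\tau(T^kx)\le n-k$, take the next $\tau(T^kx)$ letters.
  By~\eqref{eq:mono}, $I(u)+\lambda\le|u|\,(h_*(x)+\eps)$.
\item[(b)] Otherwise, take a single letter. Then $I(u)+\lambda\le\kappa$.
\end{itemize}
Case (b) requires $k>n-M$ or $\tau(T^kx)>M$, so it occurs at most
$M+S_n\mathbf 1_{\{\tau>M\}}(x)$ times. For this parsing, \eqref{eq:cut}
therefore gives
\[
  I(x_1^n)\le n\,(h_*(x)+\eps)
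  +\kappa\bigl(M+S_n\mathbf 1_{\{\tau>M\}}(x)\bigr)+S_ng(x).
\]
This is \eqref{eq:greedy} with $C:=\kappa M$ and
$f:=\eps+\kappa\mathbf 1_{\{\tau>M\}}+g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Fix $\eps\in(0,1)$. A block of~\eqref{eq:parsing} that is preceded by $k$
letters is a prefix of $T^kx$. Apply Lemma~\ref{lem:greedy} to each block,
use~\eqref{eq:mono}, and add the results; the Birkhoff sums over the blocks
add up to $S_Nf(x)$. This bounds $V_N$ from above, and Lemma~\ref{lem:cut}
bounds it from below:
\begin{equation}\label{eq:sandwich}
  I(x_1^N)-\lambda c_N-S_Ng\ \le\ V_N\ \le\ Nh_*+Cc_N+S_Nf .
\end{equation}
Divide by $N$. By \eqref{eq:sublinear}, Birkhoff's theorem, and the definition
of $h_*$,
\[
  h_*-\widehat g\ \le\ \liminf_{N\to\infty}\frac{V_N}N
  \ \le\ \limsup_{N\to\infty}\frac{V_N}N\ \le\ h_*+\widehat f,
  \qquad\P\text{-a.s.}
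\]
Thus $\limsup_N|V_N/N-h_*|$ has mean at most $\E(f)+\E(g)\le6\eps$. Since
$\eps$ is arbitrary, $V_N/N\to h_*$ almost surely.

For any one value of $\eps$, \eqref{eq:sandwich} and $c_N\le N$ give
$0\le V_N/N\le h_*+C+S_Nf/N$. The right--hand side converges in $\L^1(\P)$.
Hence $(V_N/N)_{N\ge1}$ is uniformly integrable, and $V_N/N\to h_*$ in
$\L^1(\P)$ as well.

The special case $c_N=1$ says that $I(x_1^N)/N\to h_*$, $\P$-a.s.\ and in
$\L^1(\P)$. So the limit $h_\P$ exists and equals $h_*$, and
$\E(h_\P)=\lim_NH(\P_N)/N=h(\P)$. It is almost surely shift--invariant,
because $h_*\circ T\le h_*$ and the two sides have the same finite mean.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:sandwich} also gives
\[
  \E\,\bigl|V_N/N-h_\P\bigr|\le\E\,\bigl|I(x_1^N)/N-h_\P\bigr|
  +(C+\lambda)\,\E(c_N/N)+6\eps .
\]
As $c_N/N\le1$, convergence in $\L^1(\P)$ needs only $c_N/N\to0$ in
probability. This recovers \cite[Remark~1.3]{Gro26}.
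\end{remark}

\section{Robustness and Extensions}\label{sec:ext}

\subsection{Perturbed Blocks}

The convergence in Theorem~\ref{thm:main} does not depend on cancellation
between blocks.

\begin{proposition}\label{prop:abs}
Let $\cA$ be finite and $\P$ shift--invariant. For each $N$, choose $b_N$
pairwise disjoint intervals in $\{1,\dots,N\}$, measurably in $x$, and let
$v_1,\dots,v_{b_N}$ be the subwords of $x$ that occupy them. If $b_N/N\to0$
almost surely, then
\[
  \frac1N\sum_{j=1}^{b_N}\bigl|I(v_j)-|v_j|\,h_\P\bigr|\longrightarrow0,
  \qquad\P\text{-a.s.\ and in }\L^1(\P).
\]
\end{proposition}

\begin{proof}
Adding the gaps as further intervals can only increase the sum, and leaves at
most $2b_N+1$ intervals. So we may assume that the $v_j$ form a parsing of
$x_1^N$. Put $d_j:=I(v_j)-|v_j|h_\P$. By Theorem~\ref{thm:main},
$N^{-1}\sum_jd_j\to0$ in both senses. By Lemma~\ref{lem:greedy}
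and~\eqref{eq:mono}, $\sum_jd_j^+\le Cb_N+S_Nf$ almost surely, with
$\E(f)\le4\eps$. Since $\eps$ is arbitrary, the argument of
Section~\ref{sec:proof} shows that $N^{-1}\sum_jd_j^+\to0$ in both senses.
Finally, $|d_j|=2d_j^+-d_j$.
\end{proof}

This yields the stability under perturbations within neighboring blocks proved
in \cite[Section~3.1]{Gro26}. Under the hypotheses of Theorem~\ref{thm:main},
replace each block $w_i$, measurably, by a subword $\widetilde w_i$ of $x_1^N$
located within $w_{i-1}w_iw_{i+1}$ (a missing neighbor is omitted). Suppose
that $\sum_i|\widetilde w_i|=N+o(N)$ almost surely. For $i$ in a fixed residue
class modulo $3$, the $\widetilde w_i$ occupy disjoint intervals. Applying
Proposition~\ref{prop:abs} to each class gives
\[
  \frac1N\sum_iI(\widetilde w_i)-\frac{h_\P}N\sum_i|\widetilde w_i|
  \longrightarrow0,\qquad\P\text{-a.s.\ and in }\L^1(\P).
\]
The subtracted term tends to $h_\P$ almost surely and is at most $3h_\P$.
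Hence $N^{-1}\sum_iI(\widetilde w_i)\to h_\P$ in both senses.

\subsection{Countable Alphabets}

For a countable alphabet with $H(\P_1)<\infty$, the almost sure SMB theorem is
due to Chung~\cite{Chu61}. The version with parsings holds under the same
assumption.

\begin{proposition}
Theorem~\ref{thm:main} remains true for countable $\cA$, provided that
$H(\P_1)<\infty$.
\end{proposition}

\begin{proof}
Finiteness of $\cA$ was used twice. The first use was the integrability of
$h_*$, which now follows from Fatou's lemma and the subadditivity bound
$H(\P_n)\le nH(\P_1)$. The second was the definition of $\kappa$ in
Lemma~\ref{lem:greedy}. Choose $K\ge0$ so that $\rho(x):=(I(x_1)-K)^+$ has
mean at most $\eps$, and put $\kappa:=\lambda+K$. In case (b) we then have
$I(u)+\lambda\le\kappa+\rho(T^kx)$. So \eqref{eq:greedy} holds with $f$
replaced by $f+\rho$, whose mean is at most $5\eps$. The argument of
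Section~\ref{sec:proof} applies, with $7\eps$ in place of $6\eps$.
\end{proof}

\end{document}
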